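# Replacing branching by disjunctive cuts in general mixed-integer linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether cuts that are valid for all feasible solutions can replace branching in a bounded rational mixed-integer linear program whose integer variables range over $\{0,\dots,M\}$. For branch-and-bound they can, up to a tolerance $\varepsilon$. An objective bound proved by a variable-branching tree with $N$ leaves can be proved to within $\varepsilon$ by split cuts whose number is $(MN)^{O(\log N)}$ times a polynomial in the input size and $\log(1/\varepsilon)$. For $M\le 2$ the dependence on $N$ is polynomial. Cuts from variable disjunctions, each generated at a near-optimal vertex, also suffice, at a cost that is pseudopolynomial in the data and in $1/\varepsilon$. For branch-and-cut no such replacement exists. We give a program with $n$ binary variables, one three-valued variable and $n+1$ continuous variables that is solved by one branching and $n+1$ local cuts. Global cuts from arbitrary disjunctions on the integer variables close at most a $2^{-n/2}$ fraction of its gap, unless the disjunctions have more than $2^{n/2}/(8n^2)$ terms in total.

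**Key words.** mixed integer programming – disjunctive cuts – branch-and-cut

## 1. Introduction

Branching on a binary variable restricts the relaxation to one of its faces. Balas, Ceria and Cornuéjols [1,2] used this fact to lift a cut generated at any node of the search tree to a globally valid cut. Dash [13] and Basu, Conforti, Di Summa and Jiang [3] used it to remove branching altogether: for 0-1 programs, a branch-and-cut proof based on variable disjunctions can be turned into a cutting plane proof that is no longer.

Branching on a general-integer variable need not produce faces. Owen and Mehrotra [20] showed that cuts from variable disjunctions still yield the mixed-integer hull in the limit. They obtained a convergent algorithm by cutting at all near-optimal vertices, and suggested that such cuts might allow a branch-and-cut method to postpone branching or do without it. Later work extended the limit theorem [15], obtained finite algorithms from disjunctions with many terms [9,14], and gave split-cut proofs of polynomial length for pure integer programs in fixed dimension [6].

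Two lines of work compare the number of cuts with the size of a tree. Basu et al. [3] gave general-integer programs with trees of constant size that need infinitely or exponentially many variable-disjunction cuts, and they asked whether branch-and-bound can also be much better than split cuts. Fleming et al. [18], building on Dadush and Tiwari [12], converted branching proofs of *infeasibility* into cutting plane proofs of quasi-polynomial length, for small coefficients and diameter. Their method deletes one face after another. It does not apply to objective bounds, because a node pruned by bound may contain feasible points, which valid cuts cannot delete. Indeed, Cook, Kannan and Schrijver [11] gave a mixed-integer program with two three-valued variables whose optimal value is not reached by any finite number of split cuts.

In this paper we show that the suggestion of Owen and Mehrotra holds for branch-and-bound with small variable ranges, and fails for branch-and-cut. Notation is fixed in Sect. 2.

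In Sect. 3 we replace a branch-and-bound tree by cuts, losing $\varepsilon$ in the bound. The number of variables is unrestricted, and the objective may involve the continuous variables. The dependence on the size of the tree is polynomial for three-valued variables and quasi-polynomial for polynomially bounded ranges. Theorem 1 uses variable disjunctions and one near-optimal vertex per iteration. Theorem 2 uses split cuts and needs only a polynomial factor in the input size and $\log(1/\varepsilon)$.

In Sect. 4 we show that one branching on one three-valued variable, followed by local cuts, can be exponentially more efficient than any sequence of global disjunctive cuts (Theorem 3). The lower bound covers split cuts of every rank, multi-term disjunctions as in [9,14], and root cuts followed by branch-and-bound with general disjunctions. The exponential advantage of branch-and-cut shown in [4] combines a cutting scheme and a branching scheme that each beat the other on some instances. Here the advantage persists even against the two used in succession.

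## 2. Disjunctive cuts and branching trees

We consider the problem

$$\text{minimize } c^Tx \quad\text{subject to}\quad x\in F=\{x\in K\mid x_1,\dots,x_p\in\mathbb Z\}, \tag{MILP}$$

where $c$ is rational and $K\subseteq\mathbb R^d$ is a nonempty rational polytope. We assume that $0\le x_j\le M$ on $K$ for $j=1,\dots,p$, where $M$ is a positive integer.

A *disjunction* is a finite family of polyhedra, called its *terms*, that are defined by inequalities in $x_1,\dots,x_p$ and together cover $\mathbb Z^p\times\mathbb R^{d-p}$. A *disjunctive cut* for a polytope $S$ is an inequality valid for $S\cap Q$ for every term $Q$ of a disjunction. It is a *split cut* if the disjunction is "$\pi(x)\le0$ or $\pi(x)\ge1$", where $\pi$ is an affine function of $x_1,\dots,x_p$ with integer coefficients and integer constant term.

We call a function of the form

$$s(x)=x_j-\beta\quad\text{or}\quad s(x)=\beta+1-x_j,\qquad j\le p,\quad \beta\in\{0,\dots,M-1\},$$

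a *bound*. If $s$ is a bound then so is $1-s$, and $1-M\le s\le M$ on $K$. The *variable disjunctions* are those of the form "$s(x)\le 0$ or $s(x)\ge1$".

In a *sequence of global cuts*, each inequality is a disjunctive cut for the polytope obtained by adding the earlier ones to $K$. All of them are therefore valid for $F$. The *size* of the sequence is the total number of terms in its disjunctions.

A *branch-and-bound tree* is a binary tree in which the two edges leaving each inner node are labeled by bounds $s$ and $1-s$. Let $B_v$ be the set of labels on the path to node $v$. The relaxation at $v$ is $\{x\in K\mid s(x)\le0 \text{ for } s\in B_v\}$. The tree *proves* $c^Tx\ge z$ if this inequality is valid for the relaxation at every leaf, which may be empty.

In a *branch-and-cut tree* one may also add disjunctive cuts to the relaxation at any node. These *local cuts* are inherited by the descendants of the node. The size of such a tree is its number of leaves plus the total number of terms used by its cuts.

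## 3. Replacing a branch-and-bound tree by cuts

Throughout this section we fix a branch-and-bound tree that proves $c^Tx\ge z$, with $z$ rational. It has $N$ leaves and depth $D<N$. We put $\Delta=z-\min_{x\in K}c^Tx$ and assume $0<\varepsilon<\Delta$, since no cuts are needed when $\varepsilon\ge\Delta$.

By linear programming duality, each leaf $v$ has multipliers $\lambda_s\ge0$ such that

$$c^Tx+\sum_{s\in B_v}\lambda_s\,s(x)\ \ge\ z\qquad\text{for all }x\in K. \tag{1}$$

For an empty leaf, take a nonnegative combination of its bounds that is at least $1$ on $K$ and multiply it by $\Delta$. Let $H$ be the largest value of $\sum_s\lambda_s$ over the leaves. We use basic dual solutions, so that $\log(1+H)$ is polynomial in the encoding length of $K$, $c$, $z$ and $M$.

We first encode the tree in a convex piecewise linear function. We then perturb the objective by this function to decide where to cut. The main results of the section are Theorems 1 and 2.

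### 3.1. Potentials

A *potential* of size $m$ and height $W$, where $W$ is a positive integer, consists of affine functions $\ell_1,\dots,\ell_m$ and leaves $v(1),\dots,v(m)$ with the following properties.

- **(P1)** $0\le\max_k\ell_k(x)\le W$ for all $x\in K$.
- **(P2)** If $x\in K$, $s\in B_{v(k)}$ and $s(x)\ge1$, then $\ell_{k'}(x)\ge\ell_k(x)+1$ for some $k'$.

At a point of $F$, the largest of these functions thus identifies the leaf that contains the point.

**Lemma 1.** *If $M\le2$, the tree has a potential of size $N$ and height $N$.*

*Proof.* At each inner node, at least one of the two labels is $x_j$ or $M-x_j$, and so is nonnegative on $K$. Draw such an edge on the left, and number the leaves $1,\dots,N$ from left to right. Let $v(k)$ be leaf $k$, and define

$$\ell_k(x)=N-k-N\sum s(x),$$

where the sum is over the labels of the left edges on the path to leaf $k$. Then $\ell_N=0$ and $\ell_k\le N$ on $K$, which gives (P1).

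Let $x\in K$ and $s\in B_{v(k)}$ with $s(x)\ge1$. If $s$ labels a left edge, then $\ell_k(x)\le-k\le\ell_N(x)-1$.

If $s$ labels a right edge, the left edge at the same node has label $1-s$. This label is nonnegative on $K$, so it vanishes at $x$. Let $k'<k$ be the rightmost leaf below that left edge. Every other left edge on the path to $k'$ is also on the path to $k$. Hence $\ell_{k'}(x)-\ell_k(x)\ge k-k'\ge1$. □

For larger $M$ neither side of a branching need be a face. We then use the standard device of splitting a tree at a balanced node [8].

**Lemma 2.** *Let $L=\lceil\log_{3/2}N\rceil$. For every $M$, the tree has a potential of size at most $N^L$ and height $(2M)^L$.*

*Proof.* We reduce the tree to a single leaf in stages, recording some bounds along the way.

Suppose that at stage $i$ the current tree has $N'\ge2$ leaves. Descend from the root, always to a child with the most leaves, until reaching a node $w$ with at most $2N'/3$ leaves below it. It has more than $N'/3$. Let $s_1,\dots,s_r$ be the labels on the path from the current root to $w$. We take one of the following $r+1\le N$ options.

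- *Option $0$.* Record $s_1,\dots,s_r$ and keep only the subtree rooted at $w$. Set $f_i=0$.
- *Option $j$, for $1\le j\le r$.* Record $1-s_j$. Delete the $j$-th edge of the path and everything below it, and contract its sibling edge, which has label $1-s_j$. Set $f_i=2s_j-1$.

Each option leaves a binary tree with at most $2N'/3$ leaves. A complete run therefore has at most $L$ stages, and there are at most $N^L$ runs. We set $f_i=0$ for unused stages.

At every stage, each bound on the original path to a surviving leaf has either been recorded or still labels an edge on the current path to that leaf. So if run $k$ ends at leaf $v(k)$, it has recorded all of $B_{v(k)}$. For this run define

$$\ell_k=\sum_{i=1}^L(2M)^{L-i}f_i .$$

On $K$ we have $|f_i|\le2M-1$, and thus $\ell_k<(2M)^L$. The run that always takes option $0$ gives the zero function. This proves (P1).

Let $x\in K$ and $s\in B_{v(k)}$ with $s(x)\ge1$, and suppose that run $k$ recorded $s$ at stage $i$. If it took option $0$ there, then $s=s_j$ for some $j$, and changing to option $j$ raises $f_i(x)$ from $0$ to at least $1$. If it took option $j\ge1$, then $s_j(x)\le0$, and changing to option $0$ raises $f_i(x)$ from at most $-1$ to $0$.

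Let $k'$ be the run that agrees with $k$ before stage $i$, makes this change, and takes option $0$ afterwards. Then

$$\ell_{k'}(x)-\ell_k(x)\ \ge\ (2M)^{L-i}-(2M-1)\sum_{h=i+1}^{L}(2M)^{L-h}=1 .$$

This proves (P2). □

A potential gives rise to cuts as follows.

**Lemma 3.** *Let $S\subseteq K$ be a polytope, let $\mu>0$ and $\theta\in\mathbb R$, and suppose that the functions*

$$\sigma_k(x)=\frac{c^Tx-\theta}{\mu}-\ell_k(x),\qquad k=1,\dots,m,$$

*are nonnegative on $S$. Then $c^Tx\ge\theta$ on $S$. Moreover, for every $k$ and every $s\in B_{v(k)}$,*

$$s(x)\le M\sigma_k(x) \tag{2}$$

*is a cut for $S$ from the variable disjunction "$s(x)\le0$ or $s(x)\ge1$".*

*Proof.* The first assertion follows from $\max_k\ell_k\ge0$. Let $x\in S$. If $s(x)\le0$, then (2) holds because $\sigma_k(x)\ge0$. If $s(x)\ge1$, then (P2) gives $\sigma_k(x)\ge\sigma_{k'}(x)+1\ge1$, and (2) holds because $s(x)\le M$. □

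### 3.2. The cutting plane algorithm

As in [20], a vertex of a relaxation is *$\gamma$-optimal* if its objective value is within $\gamma$ of the minimum over that relaxation. The algorithm in Fig. 1 uses the potential to select one such vertex per iteration.

```
algorithm potential cuts (c, K, z, ε, potential)
{
    μ := ε/(2W);  S := K;
    while (S ≠ ∅) {
        choose k and a vertex x̄ of S that minimize c^T x − μ ℓ_k(x);
        θ := c^T x̄ − μ ℓ_k(x̄);
        if (θ ≥ z − ε) then STOP;
        choose s ∈ B_v(k) that maximizes s(x̄);
        add inequality (2) for k, s and θ to S;
    }
}
```

**Fig. 1.** Cutting at one near-optimal vertex per iteration

**Theorem 1.** *Given a potential of size $m$ and height $W$, the algorithm ends with a relaxation on which $c^Tx\ge z-\varepsilon$. Each cut comes from a variable disjunction and removes an $(\varepsilon/2)$-optimal vertex. The number of cuts is at most*

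$$mD\left(1+\Big(1+\frac{4MWH}{\varepsilon}\Big)\ln\frac{2\Delta}{\varepsilon}\right).$$

*With the potentials of Lemmas 1 and 2, this is at most $\Gamma\,(1+H/\varepsilon)\ln(2\Delta/\varepsilon)$, where $\Gamma=O(N^3)$ if $M\le2$ and $\Gamma=(MN)^{O(\log N)}$ in general.*

*Proof.* By the choice of $\theta$, Lemma 3 applies in every iteration. So the cuts come from variable disjunctions, and the final relaxation satisfies $c^Tx\ge z-\varepsilon$. Also

$$c^T\bar x\le\theta+\mu W\le\min_{x\in S}c^Tx+\varepsilon/2,$$

so $\bar x$ is $(\varepsilon/2)$-optimal.

Consider an iteration that adds a cut, and put $g=z-\theta>\varepsilon$. Then $z-c^T\bar x\ge g-\varepsilon/2\ge g/2$. By (1) and the choice of $s$,

$$s(\bar x)\ge\frac{g}{2H}>0. \tag{3}$$

Since $\sigma_k(\bar x)=0$, the cut removes $\bar x$.

Suppose that the same pair $(k,s)$ is chosen in a later iteration, with vertex $\bar x'$ and values $\theta'$ and $g'$. The vertex $\bar x'$ satisfies the earlier cut. Using (3) for the later iteration, we obtain

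$$g-g'=\theta'-\theta\ \ge\ \frac{\mu}{M}\,s(\bar x')\ \ge\ \kappa g',\qquad\text{where }\kappa=\frac{\varepsilon}{4MWH}.$$

Thus $g'\le g/(1+\kappa)$. Whenever a cut is added, $\varepsilon<g\le\Delta+\varepsilon/2<2\Delta$. Since $\ln(1+\kappa)\ge\kappa/(1+\kappa)$, each pair is chosen at most $1+(1+1/\kappa)\ln(2\Delta/\varepsilon)$ times. There are at most $mD$ pairs. □

A pseudopolynomial factor cannot be avoided with variable disjunctions, as the example in [3, Theorem 2.9] shows.

### 3.3. Split cuts

General split cuts reduce the factor $H/\varepsilon$ to a power of its logarithm. We remove the multipliers in (1) one binary digit at a time. Each step is a mixed-integer rounding [19], and the scaling is in the spirit of Eisenbrand and Schulz [17].

**Theorem 2.** *Given a potential of size $m$ and height $W$, let*

$$\rho=\lceil\log_2(2+4WH/\varepsilon)\rceil,\qquad A=1+(\rho+1)DM.$$

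*There is a sequence of at most $3mWA(D+\rho)\lceil\log_2(\Delta/\varepsilon)\rceil$ global split cuts after which $c^Tx\ge z-\varepsilon$ is valid. In particular,*

$$\Gamma'\,\log^2(2+H/\varepsilon)\,\log(2\Delta/\varepsilon)$$

*split cuts suffice, where $\Gamma'=O(N^4\log^2N)$ if $M\le2$ and $\Gamma'=(MN)^{O(\log N)}$ in general.*

*Proof.* Suppose that $c^Tx\ge z-g$ on the current relaxation, where $g>\varepsilon$. It suffices to obtain $c^Tx\ge z-g/2$ with $3mWA(D+\rho)$ cuts.

Put $\mu=g/(4W)$ and start with $\theta=z-5g/4$. By (P1), all the functions $\sigma_k$ of Lemma 3 are nonnegative on the relaxation.

We claim that if all $\sigma_k$ are nonnegative and $\theta\le z-g/2$, then for any $k$ at most $D+\rho$ cuts make $\sigma_k\ge1/A$ valid. Doing this for every $k$ allows us to increase $\theta$ by $\mu/A$ while keeping all $\sigma_k$ nonnegative. After $3WA$ such rounds we have $\theta=z-g/2$, and Lemma 3 gives the required inequality.

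To prove the claim, fix $k$ and write $\sigma=\sigma_k$. Add the at most $D$ cuts (2) for $s\in B_{v(k)}$. On the resulting relaxation,

$$\sum_{s\in B_{v(k)}}\alpha_s\,s\ \le\ DM\sigma\qquad\text{whenever all }\alpha_s\in[0,1]. \tag{4}$$

From (1) and (P1) we also have

$$\sigma+\sum_{s\in B_{v(k)}}\frac{\lambda_s}{\mu}\,s\ \ge\ \frac{z-\theta}{\mu}-W\ \ge\ W\ \ge\ 1. \tag{5}$$

Define $\pi_r=\sum_s\lfloor\lambda_s/(2^r\mu)\rfloor\,s$ for $r\ge0$. This is an affine function of the integer variables with integer coefficients and constant term. We show by induction that after at most $r$ further cuts,

$$\big(1+(r+1)DM\big)\sigma+\pi_r\ge1 \tag{6}$$

is valid. For $r=0$ this follows from (5), by applying (4) to the fractional parts of the numbers $\lambda_s/\mu$.

Assume (6) for $r$. The function $\pi_r-2\pi_{r+1}$ is a combination of the bounds with coefficients $0$ and $1$, so (4) gives

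$$\big(1+(r+2)DM\big)\sigma+2\pi_{r+1}\ge1 .$$

Where $\pi_{r+1}\le0$, this implies (6) for $r+1$. Where $\pi_{r+1}\ge1$, inequality (6) for $r+1$ follows from $\sigma\ge0$. It is therefore a split cut, and we add it.

Finally, $\lambda_s/\mu\le4WH/g<2^\rho$, so $\pi_\rho=0$. For $r=\rho$, inequality (6) reads $A\sigma\ge1$. This proves the claim. The last assertion of the theorem follows from Lemmas 1 and 2 and $D<N$. □

The example in [11] has $M=2$, so the tolerance $\varepsilon$ cannot be dropped.

The proofs use the range $M$ only for variables on which the tree branches. Theorem 2 therefore also covers branching on integer linear forms, provided that each form lies on $K$ between two integers at most $M$ apart. To see this, introduce the forms as new integer variables. The theorem also covers root split cuts followed by branch-and-bound, if $K$ is taken to include those cuts.

## 4. A branching that cannot be replaced

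We now allow cuts below the root. We first describe a program that is solved by one branching and a few local cuts. We then prove the main result of this section, Theorem 3, which gives an exponential lower bound for global cuts on the same program.

### 4.1. The example

Let $n\ge4$ be even and let $\delta=2^{-n}$. Consider

$$
\begin{aligned}
\text{minimize}\quad&\eta\\
\text{subject to}\quad&y_i\le t+2(1-u_i),\quad y_i\le-t+2u_i,&&i=1,\dots,n,\\
&0\le u_i\le1,\quad y_i\ge-2,&&i=1,\dots,n,\\
&y_1+\dots+y_n\ge\delta,\\
&-\eta\le t\le\eta\le1,\\
&u\in\mathbb Z^n,\quad t\in\mathbb Z .
\end{aligned}\tag{7}
$$

We write points as $(u,t,y,\eta)$, and $K$ and $F$ now refer to (7). The variable $t$ takes values in $\{-1,0,1\}$, which a shift turns into $\{0,1,2\}$. If small coefficients are preferred, $\delta$ can be generated by continuous variables satisfying $2\delta_1=1$ and $2\delta_{j+1}=\delta_j$.

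At mixed-integer points the first constraints say that $y_i\le(2u_i-1)t$. They are the usual linearization of a product. Feasibility forces $t\ne0$, and $u=y=\mathbf 1$, $t=\eta=1$ is feasible, so the optimal value is $1$. The relaxation has value $0$, attained at $u=\frac12\mathbf 1$, $t=0$, $y=\mathbf 1$.

One branching proves $\eta\ge1$. On the side $t\ge1$ the inequality is immediate. On the side $t\le0$, the disjunction on $u_i$ gives the local cut

$$y_i\le-t,$$

because $u_i=0$ implies $y_i\le -t$ and $u_i=1$ implies $y_i\le t\le-t$. Together these $n$ cuts give $-nt\ge\delta$. The disjunction "$t\le-1$ or $t\ge0$" then yields the cut $t\le-1$, and so $\eta\ge1$. This uses $n+1$ cuts, all from variable disjunctions.

The section $t=0$ of $K$ is an extended formulation of a cube with its vertices cut off, as in Chvátal, Cook and Hartmann [10]. Such cubes are known to be hard for branch-and-bound [12,16], and extended formulations are known to strengthen split cuts [7]. What matters in (7) is that the feasible points on the two sides of this section prevent global cuts from exploiting the variables $y$. The next lemma supplies these points. Let

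$$U=\{u\in\{0,1\}^n\mid u_1+\dots+u_n=n/2\}.$$

**Lemma 4.** *Let $u,u'\in U$, and let $y$ satisfy $\sum_iy_i\ge\delta$ and $-1\le y_i\le|u_i-u_i'|$ for all $i$. Then $\big(\frac12(u+u'),0,y,1\big)\in\operatorname{conv}(F)$.*

*Proof.* Put $q=u+u'-\mathbf 1$. The given point is the midpoint of

$$\big(\max(u,u'),\,1,\,y+q,\,1\big)\quad\text{and}\quad\big(\min(u,u'),\,-1,\,y-q,\,1\big),$$

where the maximum and minimum are taken componentwise. We check that both points are feasible. We have $\sum_iq_i=0$ and $y_i\pm q_i\ge-2$. If $u_i=u_i'$, then $q_i=2u_i-1$, and the upper bound on $y_i$ reduces at both points to $y_i\le0$. If $u_i\ne u_i'$, then $q_i=0$, and it reduces at both points to $y_i\le1$. □

### 4.2. The lower bound

For $u\in U$, $i\in\{1,\dots,n\}$ and $\theta\in\mathbb R$, define the test point

$$P(u,i,\theta)=(u,\,0,\,\delta e_i,\,\theta).$$

If $\theta\in[0,1]$, this point satisfies every constraint of (7) except one upper bound on $y_i$.

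We write inequalities as $G\ge0$ with $G$ affine. We say that $G$ is *active* at $(u,\theta)$ if $G(P(u,i,\theta))<0$ for at least $n/2$ indices $i$. Since $n\ge4$, no constraint of (7) is active at $(u,\theta)$ when $\theta\in[0,1]$. Let

$$U_G=\{u\in U\mid G\text{ is active at }(u,\theta)\text{ for some }\theta\in[0,1]\}.$$

The number of violated test points plays the role of the subadditive measures used in lower bounds for resolution [5]. The following lemma restores this number after it has been halved.

**Lemma 5.** *Let $G\ge0$ be valid for $F$, and suppose that $|U_G|>2^{n/2}$. If $G$ is active at $(u,\theta)$, then $G(P(u,j,\theta-2\delta))<0$ for all $j=1,\dots,n$.*

*Proof.* Write $G=h(u)+bt-w^Ty+a\eta$ with $h$ affine, so that

$$G(P(u,i,\theta))=h(u)-\delta w_i+a\theta .$$

Let $I$ be a set of $n/2$ indices with the largest values $w_i$. Whenever $G$ is active at a pair, it is negative at the corresponding test points for all $i\in I$.

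Since $|U_G|>2^{n/2}$, the members of $U_G$ do not all agree on $I$. Choose $u',u''\in U_G$ and $i\in I$ with $u_i'\ne u_i''$, and put $\bar u=\frac12(u'+u'')$. Averaging the two strict inequalities for the index $i$ gives

$$h(\bar u)-\delta w_i+a\bar\theta<0\qquad\text{for some }\bar\theta\in[0,1].$$

For every $j$, Lemma 4 applies to $u'$, $u''$ and $y=\delta e_i+(1-\delta)(e_i-e_j)$. As $G\ge0$ on $\operatorname{conv}(F)$,

$$h(\bar u)-\delta w_i-(1-\delta)(w_i-w_j)+a\ge0 .$$

These two inequalities imply

$$(1-\delta)(w_i-w_j)<a(1-\bar\theta)\qquad\text{for all }j.$$

Taking $j=i$ shows that $a>0$. Hence $w_i-w_j<2a$ for all $j$. If $G$ is active at $(u,\theta)$, we conclude that

$$G(P(u,j,\theta-2\delta))=G(P(u,i,\theta))+\delta(w_i-w_j-2a)<0. \qquad\square$$

**Theorem 3.** *Let $n\ge4$ be even. Program (7) has optimal value $1$, and this is proved by one branching on $t$ and $n+1$ local cuts from variable disjunctions. After any sequence of global disjunctive cuts of size $T\le2^{n/2}/(8n^2)$, its relaxation has value at most $2^{-n/2}$.*

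*Proof.* The first assertion was shown in Sect. 4.1. For the second we may assume $T\ge1$. Let $z^*$ be the value of the final relaxation, and append $\eta-z^*\ge0$ to the sequence as a cut from the disjunction with one term. The proof is in three parts.

*A list of valid inequalities.* Let $C\ge0$ be a cut in the sequence, let $S$ be the relaxation before it is added, and let $Q$ be a term of its disjunction. Then $C$ is a nonnegative constant plus a nonnegative combination of the affine functions defining $S$ and $Q$. If $S\cap Q\ne\emptyset$, this is Farkas' lemma. Otherwise the constant $-1$ has such a representation. So does $C+\alpha$ for some $\alpha\ge0$, because $K$ is nonempty and bounded, and we add $\alpha$ times the first representation to the second.

Consequently there is a nonnegative combination $G_{C,Q}$ of constraints of (7) and earlier cuts such that

$$C\ge G_{C,Q}\quad\text{on }Q. \tag{8}$$

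Affine functions on $\mathbb R^{2n+2}$ form a space of dimension $2n+3$. By Carathéodory's theorem we may write $G_{C,Q}$ with at most $2n+3$ summands. List the successive partial sums of these combinations, cut by cut and term by term. The list has at most $\Lambda=(T+1)(2n+3)$ entries, and every entry is nonnegative on $F$.

*The choice of $u$.* Since $T\ge1$ and $n\ge4$, we have $(n+1)\Lambda<8n^2T\le2^{n/2}$. Therefore

$$\Lambda\,2^{n/2}<\frac{2^n}{n+1}\le|U| .$$

So we can fix $u\in U$ that lies in no set $U_G$ with $G$ in the list and $|U_G|\le2^{n/2}$. Lemma 5 then applies to every entry that is active at $(u,\theta)$ for some $\theta\in[0,1]$.

All test points for this $u$ have the same integer coordinates $(u,0)$. Each disjunction thus has a term that contains all of them. By (8), if a cut is active at $(u,\theta)$, then so is one of the entries listed for that cut.

*The descent.* Suppose that an entry $G$ is active at $(u,\theta)$, where $2\delta\le\theta\le1$. By Lemma 5, $G$ is negative at all $n$ points $P(u,j,\theta-2\delta)$.

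Write $G=G'+\lambda C'$, where $G'$ is zero or the preceding partial sum, $\lambda\ge0$, and $C'$ is a constraint of (7) or an earlier cut. At each of the $n$ points, $G'$ or $C'$ is negative. One of the two is therefore active at $(u,\theta-2\delta)$. It cannot be zero or a constraint of (7), so it is the preceding partial sum or an earlier cut. In both cases, some entry that comes before $G$ in the list is active at $(u,\theta-2\delta)$.

Now put $\theta_0=2\delta\Lambda$, so that $\theta_0<2^{-n/2}$. If $z^*>\theta_0$, the appended cut is active at $(u,\theta_0)$, and hence so is an entry of the list. Applying the descent $\Lambda$ times produces $\Lambda+1$ different positions in the list, which is impossible. Thus $z^*\le\theta_0<2^{-n/2}$. □

The leaves of a tree that branches on arbitrary split disjunctions form a disjunction. Theorem 3 therefore covers global cuts followed by general branch-and-bound, with the leaves counted in $T$. Complete enumeration has $3\cdot2^n$ leaves, so the smallest sequence of global cuts that solves (7) has size $2^{\Theta(n)}$.

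The lifting argument for binary variables [2,13] shows that the branching on $t$ cannot even be postponed until the cutting is finished.

**Corollary 1.** *Consider a branch-and-cut tree for (7), with variable branching and arbitrary local disjunctive cuts, that proves $\eta\ge z$ for some $z>2^{-n/2}$. If no cut is generated below a branching on $t$, then the size of the tree exceeds $2^{n/2}/(8n^2)$.*

*Proof.* We lift the cuts to global cuts, treating ancestors before descendants. Let $C\ge0$ be generated at node $v$, and let $S$ be $K$ together with the cuts lifted so far. Let $f$ be the sum of the bounds in $B_v$. These bounds have the form $u_i$ or $1-u_i$, so $f\ge0$ on $K$.

By induction, $S\cap\{f=0\}$ is contained in the relaxation for which $C$ was generated. For each term $Q$ of its disjunction, $C$ is thus nonnegative at the vertices of $S\cap Q$ where $f=0$. At the finitely many other vertices $f>0$. For large $\alpha$, the inequality $C+\alpha f\ge0$ is therefore a cut for $S$ from the same disjunction. It agrees with $C\ge0$ where $f=0$, which continues the induction.

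Once all cuts are lifted, $\eta\ge z$ is a cut from the disjunction formed by the leaves. The resulting sequence of global cuts has the same size as the tree, and Theorem 3 applies. □

Theorem 3 depends on the cuts being valid for all of $F$. If the objective cutoff $\eta\le\frac12$ is added to (7), the $n+2$ cuts $t\le0$, $t\ge0$ and $y_i\le0$ prove infeasibility. For mixed-integer programs, refuting a cutoff by cuts can thus be exponentially easier than proving the corresponding bound by cuts.

## 5. Conclusions

For programs whose integer variables take at most three values, we have compared global cuts with both branch-and-bound and branch-and-cut. Split cuts reproduce the bound of any variable-branching tree to within $\varepsilon$, with overhead polynomial in the tree size, the input size and $\log(1/\varepsilon)$. Once cuts are generated below a branching, global disjunctive cuts can be exponentially weaker. A single three-valued variable is enough to break the equivalence that holds for binary programs.

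These results concern the sizes of proofs. Theorems 1 and 2 start from a given tree, so they do not provide a faster way to solve MILP. They do give quantitative support to the idea in [20] of cutting at a few well-chosen near-optimal vertices. Corollary 1 marks the limit of that idea: the tailing off of the bound may be curable at moderate cost only by branching on a general-integer variable and then cutting locally.

We do not know whether the factor $(MN)^{O(\log N)}$ in Theorems 1 and 2 can be made polynomial in $N$ for each fixed $M\ge3$. Potentials of polynomial size and height would suffice.
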